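# The Worst-Case Number of Benders Cuts for the Unrelated Parallel Machine Total Weighted Completion Time Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bülbül and Şen minimize the total weighted completion time of $n$ jobs on $m$ unrelated parallel machines by Benders decomposition with strengthened cuts. We ask how many cuts are needed to certify a relative gap $\varepsilon$, and how many a better strengthening could save. Let $R$ bound the quotient of the largest and the smallest weight-to-processing-time ratios. For every fixed $m\ge2$, and for $n\ge45m$, $R\ge400$ and $0<\varepsilon\le10^{-7}$, the worst-case number of cuts is
$$2^{\Theta(\min\{n,\ \varepsilon^{-1/2}\log R\})}.$$
The cuts of Bülbül and Şen attain the upper bound when candidate solutions are tested with tolerance $\varepsilon$. The lower bound holds for all linear cuts that bound the cost of one machine, even if the master problem is restricted to the optimal assignments and the cuts need only be valid there. Strengthening can therefore improve at most the constant in the exponent. In contrast, using $d\le\log R$ continuous variables per machine divides the exponent $\varepsilon^{-1/2}\log R$ by $d$, up to polylogarithmic factors in the cut count, and this is best possible. Finally, for fixed $m$ and unrestricted $R$, the worst-case number of valid cuts jumps from $m$ to $2^{\Omega(n)}$ exactly when $\varepsilon$ falls below the worst relative gap of the configuration LP.

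**Keywords:** unrelated parallel machines; weighted completion time; Benders decomposition; cut strengthening; lower bound; configuration LP.

## 1. Introduction

This paper determines how far cut strengthening can improve Benders decomposition for the total weighted completion time problem on unrelated parallel machines, referred to as *Rm-TWCT*. Each of $n$ jobs must be processed without preemption on one of $m$ machines. Job $j$ has a weight $w_j>0$ and a positive integer processing time $p_{jk}$ on machine $k$, and the objective is $\sum_jw_jC_j$. Once the jobs are assigned, each machine follows the weighted shortest processing time (WSPT) rule of Smith (1956).

Bülbül and Şen (2017) prove that a preemptive transportation formulation is exact for *Rm-TWCT* and solve it by Benders decomposition. They report that strengthening the cuts is essential, and that the resulting solution times hardly depend on $n$ at a tolerance of 0.1%. Their convergence guarantee, however, is only that there are finitely many assignments. It is natural to ask whether the number of cuts is really independent of $n$, and whether further strengthening could reduce it substantially.

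To make these questions precise, let $Y$ be the set of binary vectors $y=(y_{jk})$ with $\sum_ky_{jk}=1$ for all $j$. Write $z_k(y)$ for the cost of machine $k$, and let $z(y)=\sum_kz_k(y)$. The optimal value is $z^*$, and $Y^*$ is the set of optimal assignments. A *cut* is an inequality $\eta_k\ge\ell(y)$ with $\ell$ affine. It is *valid* on a set of assignments if $\ell\le z_k$ on that set. The relaxed master problem is

$$(\mathbf{RMP})\qquad\text{minimize }\sum_{k=1}^m\eta_k\quad\text{subject to the cuts and } y\in X,\tag{1}$$

where $Y^*\subseteq X\subseteq Y$. The cuts *close the gap to $\varepsilon$* if the optimal value of (**RMP**) is at least $(1-\varepsilon)z^*$.

The set $X$ accommodates dominance rules that retain all optimal assignments. Bülbül and Şen use the load balancing constraints of Azizoglu and Kirca (1999):

$$\sum_jp_{jk}y_{jk}\le\frac1m\Big(\sum_j\max_lp_{jl}+\sum_{l\ne k}\max_jp_{jl}\Big),\qquad k=1,\dots,m.\tag{2}$$

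Every optimal assignment satisfies (2). Indeed, the last job of machine $k$ cannot finish earlier when appended to a machine $l\neq k$, and summing these inequalities over $l$ gives (2).

The *spread* of an instance is the largest of the ratios $\rho_{jk}=w_j/p_{jk}$ divided by the smallest. Logarithms written $\log$ are to base 2. We prove the following results for instances of spread at most $R$.

- With an acceptance tolerance $\varepsilon$ and $R\ge2$, the cuts of Bülbül and Şen close the gap within $m\log(2m)R^{O(1/\sqrt\varepsilon)}$ rounds, whatever the number of jobs (Theorem 2.1).
- For every $m\ge2$, $R\ge400$ and $\varepsilon\le10^{-7}$, some instances require $mR^{\Omega(1/\sqrt\varepsilon)}$ cuts, however the cuts are chosen (Theorem 3.1). This is our main result. It needs no complexity assumption, and the cuts need only be valid on $Y^*$.

We then examine two ways in which the method can be improved. Splitting each $\eta_k$ into $d\le\log R$ variables divides the exponent by $d$, and no other use of $d$ variables per machine does essentially better (Theorem 4.1). Stronger cuts also help at coarse tolerances, but for unrestricted spread the benefit ends exactly at the gap of the configuration LP (Theorem 4.2).

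We close the introduction with the related literature. Cut selection has been studied since Magnanti and Wong (1981), and the strengthening analyzed here originates in Şen and Bülbül (2015). Cuts that go beyond LP duality include the integer L-shaped cuts of Laporte and Louveaux (1993), linear logic-based cuts (Hooker and Ottosson, 2003), and the Lagrangian cuts of Zou et al. (2019). Our lower bound covers all of them when they are generated machine by machine. Chen et al. (2023) show that one cut per block recovers the Dantzig–Wolfe bound. This is the easy half of Theorem 4.2, and we prove a converse.

The closest lower bound we know is due to Hijazi et al. (2014). They give a convex integer program on which outer approximation takes $2^n$ iterations, and they remove the difficulty by disaggregation; see also Lubin et al. (2018). Their argument uses the validity of the cuts at fractional points. Kaibel and Weltge (2015) bound the size of exact integer programs without additional variables, and Tiwary et al. (2019) bound the extension complexity of makespan scheduling. These results do not address approximate certificates for *Rm-TWCT*. Hardness of approximation does not imply our bounds either, since *Rm-TWCT* has an approximation scheme for fixed $m$ (Afrati et al., 1999).

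Several of our tools are borrowed. The convex quadratic form of the objective is that of Skutella (2001). Its expression through prefix loads, and the symmetry between weights and processing times, are standard; see Goemans and Williamson (2000) and Li (2025). Counting cutting plane iterations by packing is also standard; see Lan (2022). Skutella and Woeginger (2000) exploit the weak interaction between jobs with very different ratios. The main difficulty here is that such separation yields only $O(\log R)$ independent groups of jobs, whereas we need $\Omega(\varepsilon^{-1/2}\log R)$ of them.

Section 2 proves the upper bound and Section 3 the lower bound. Section 4 treats the two improvements, and Section 5 concludes.

## 2. An Upper Bound for the Strengthened Cuts

Let $\tau_{jk}=p_{jk}/w_j$, and for $s,\tau\ge0$ define the profiles

$$L_k^y(s)=\sum_{j:\rho_{jk}>s}p_{jk}y_{jk},\qquad W_k^y(\tau)=\sum_{j:\tau_{jk}>\tau}w_jy_{jk}.$$

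Under WSPT, two jobs $i\ne j$ on machine $k$ contribute
$$\min\{w_ip_{jk},w_jp_{ik}\}=p_{ik}p_{jk}\min\{\rho_{ik},\rho_{jk}\}=w_iw_j\min\{\tau_{ik},\tau_{jk}\}$$
to the cost, and each job contributes a further $w_jp_{jk}$. Hence

$$z_k(y)-\frac12\sum_jw_jp_{jk}y_{jk}=\frac12\int (L_k^y)^2=\frac12\int (W_k^y)^2.\tag{3}$$

Integrals without limits are over $[0,\infty)$. We use (3) to define $z_k$ at fractional $y$ as well.

The first lemma expresses the error of a strengthened cut in terms of profiles. Its proof is in the appendix. The formulas of Bülbül and Şen assume a nonempty machine, and for an empty one we take (4) as the definition of the cut.

**Lemma 2.1** *Let $\bar y\in Y$ and $\lambda=\max\{L_k^{\bar y},1\}$. The strengthened cut of Bülbül and Şen for machine $k$ at $\bar y$ has the right hand side*

$$\ell(y)=\int\Big[\big(\lambda-\tfrac12\big)L_k^y-\tfrac12\lambda(\lambda-1)\Big]+\frac12\sum_jw_jp_{jk}y_{jk}.\tag{4}$$

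*For $y\in Y$ and $D=L_k^y-L_k^{\bar y}$, the integrand in (4) falls short of $\frac12(L_k^y)^2$ at every point by an amount between $\frac12|D|(|D|-1)\ge0$ and $D^2$.*

A cut is therefore almost tight at every assignment with a similar profile. To count dissimilar profiles, we use the following fact (van der Vaart and Wellner, 1996, Theorem 2.7.5). There is an absolute constant $\kappa$ such that, for any probability measure on the line and any $0<\delta\le1$, the monotone functions with values in $[0,1]$ are covered by $e^{\kappa/\delta}$ balls of radius $\delta$ in $L^2$.

**Lemma 2.2** *Let $I_1,\dots,I_r$ be disjoint bounded intervals, and put $Q(L)=\sum_i|I_i|\sup_{I_i}L^2$. Let $\Phi>0$ and $0<\delta\le1$. Consider a family of nonnegative nonincreasing functions with $Q(L)\le\Phi$, any two of which have squared $L^2$ distance greater than $\delta^2\Phi$ on $\bigcup_iI_i$. The family has at most $4^re^{4\kappa r/\delta}$ members.*

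*Proof.* Associate with $L$ the positive integers
$$a_i=\Big\lfloor\sqrt{r|I_i|/\Phi}\ \sup_{I_i}L\Big\rfloor+1,\qquad i=1,\dots,r.$$
Then $\sum_ia_i^2\le4r$, and so $\sum_ia_i\le2r$. There are at most $\binom{2r}r\le4^r$ such vectors.

For a fixed vector, the functions are bounded on $I_i$ by $a_i\sqrt{\Phi/(r|I_i|)}$. Rescale them to $[0,1]$ and apply the covering bound with radius $\delta/4$ and the uniform measure on each $I_i$. This gives at most $e^{4\kappa r/\delta}$ balls, each of squared radius at most $(\delta/4)^2\sum_ia_i^2\Phi/r\le\delta^2\Phi/4$. No ball contains two members of the family. □

We now specify the procedure. In each round it receives a *candidate* $(y,\eta)$ with $y\in Y$ that satisfies all earlier cuts. A variable without any cut may take the value $-\infty$. The candidate is accepted if $\sum_k\eta_k\ge(1-\varepsilon)z(y)$. Otherwise, at least one machine satisfies

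$$z_k(y)-\eta_k>\frac\varepsilon2\Big(z_k(y)+\frac{z(y)}m\Big),\tag{5}$$

because the right hand sides sum to $\varepsilon z(y)$. We call the cuts (4) generated at $y$ for these machines *essential*. The procedure adds them, and may add any other valid cuts.

If each candidate is optimal for (**RMP**), this is classical Benders decomposition, and acceptance closes the gap to $\varepsilon$. The description also covers a single search tree whose callback uses this acceptance test. The published callback of Bülbül and Şen tests with zero tolerance, so it needs this one change.

**Theorem 2.1** *There is an absolute constant $C$ such that, for $0<\varepsilon<1$ and spread at most $R$, where $R\ge2$, the number of essential cuts is at most*
$$\min\big\{m2^n,\ m\log(2m)\,R^{C/\sqrt\varepsilon}\big\}.$$
*The same bound holds for the number of rejected candidates.*

*Proof.* A cut is tight at the job set that generates it. Each job set thus yields at most one essential cut per machine, which gives the first bound.

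Let $\rho$ be the smallest ratio and $r=\lceil\log R\rceil+1\le3\log R$. Put $I_1=[0,\rho)$ and $I_i=[2^{i-2}\rho,2^{i-1}\rho)$ for $2\le i\le r$. Each profile $L=L_k^y$ vanishes outside these intervals and is constant on $I_1$. For $i\ge2$, monotonicity gives $|I_i|\sup_{I_i}L^2\le2\int_{I_{i-1}}L^2$. Therefore

$$Q(L_k^y)\le3\int(L_k^y)^2\le6z_k(y).\tag{6}$$

We also have $z_k(y)\le mRz^*$. To see this, split the set of all jobs into the $m$ parts of an optimal assignment. Each part costs at most $R$ times as much on machine $k$ as on its own machine, since $p_{jk}\le Rp_{jl}$. By (3) and the Cauchy–Schwarz inequality, their union costs at most $m$ times the sum of their costs.

Fix $k$, and group its essential cuts by the dyadic range $[\Phi,2\Phi)$ that contains $z_k(y)+z^*/m$. There are $O(\log(mR))$ groups. If $\bar y$ and a later $y$ generate cuts in the same group, then Lemma 2.1 and (5) give

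$$\int(L_k^y-L_k^{\bar y})^2\ge z_k(y)-\eta_k>\varepsilon\Phi/2.$$

By (6), all profiles in the group have $Q\le12\Phi$. Lemma 2.2 with $\delta^2=\varepsilon/24$ bounds the size of the group by $R^{O(1/\sqrt\varepsilon)}$. Summing over groups and machines gives the second bound. Finally, each rejected candidate yields an essential cut. □

## 3. A Matching Lower Bound for Arbitrary Cuts

We construct instances with exponentially many optimal assignments. The total cost is constant on these assignments, but its division between the machines is far from affine. As a result, every valid cut has a large slack at almost all of them.

### 3.1 The Instances

Fix integers $N\ge K\ge3$ and set

$$\theta=\frac K{K+1},\qquad\xi=\frac{8K+5}{6K+3},\qquad h_1=18K+12+\xi,\qquad h_2=h_1+18K+9,$$

$$o_1=K(1+3\xi),\qquad o_2=\frac{12K+15}{6K+7}\,o_1.$$

Note that $4/3<\xi<3/2$, $5K<o_1<6K$ and $o_1<o_2<18K$. The data will be rational. They can be made integral by scaling all weights and all processing times, which changes neither the spread nor the number of cuts required.

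Form $\lfloor m/2\rfloor$ pairs of machines, each consisting of one machine of type 1 and one of type 2. Every pair owns a copy of the jobs in Table 1, where $b=0,\dots,N-1$. A processing time is the product of the weight and the tabulated $\tau$. The classes $A_b,G_b,F_b$ form *block $b$*.

**Table 1** The jobs owned by one pair of machines.

| Class | Jobs | Weight | $\tau$ on type 1 | $\tau$ on type 2 | Reference weights on types 1, 2 |
|---|---|---|---|---|---|
| $O$ | 1 | 1 | $o_1$ | $o_2$ | $1,\ 0$ |
| $A_b$ | 4 | $\theta^b$ | $(h_1-2)\theta^{-2b}$ | $(h_2-1)\theta^{-2b}$ | $3\theta^b,\ \theta^b$ |
| $G_b$ | 1 | $2\theta^b$ | $h_1\theta^{-2b}$ | $h_2\theta^{-2b}$ | $\theta^b,\ \theta^b$ |
| $F_b$ | 3 | $\theta^b$ | $h_1\theta^{-2b}$ | $(h_2+3)\theta^{-2b}$ | $2\theta^b,\ \theta^b$ |
| $A_N$ | $9(K+1)$ | $\theta^N$ | $(h_1-2)\theta^{-2N}$ | $(h_2-1)\theta^{-2N}$ | $6(K+1)\theta^N,\ 3(K+1)\theta^N$ |

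If $m$ is odd, the spare machine has type 1. It owns one job of class $O$, three jobs of each class $A_b$ and $F_b$ with $b<N$, and $6(K+1)$ jobs of class $A_N$.

In the *nominal instance*, every job has its tabulated processing time on every machine of the given type. The instance $\mathcal I(K,N)$ is obtained by doubling each job's processing time on all machines other than those of its owner.

On the $\tau$-axis, class $O$ comes first, followed by the blocks in order and then by $A_N$. The empty interval after block $b$ has length at least

$$34\,\theta^{-2b}\tag{7}$$

on both types. Indeed, $\theta^{-2}\ge1+2/K$ gives $(h_1-2)\theta^{-2}-h_1\ge34$ and $(h_2-1)\theta^{-2}-(h_2+3)\ge68$.

Label the jobs of a pair's block $a_1,\dots,a_4,g,f_1,f_2,f_3$ according to their classes, and define four *patterns*:

$$\begin{aligned}S_1&=\{a_1,a_2,g,f_1,f_2\},&S_2&=\{a_1,a_2,a_3,a_4,f_1,f_3\},\\ S_3&=\{a_1,a_2,a_3,g,f_1\},&S_4&=\{a_1,a_2,a_4,f_1,f_2,f_3\}.\end{aligned}$$

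Each has weight $6\theta^b$, and their incidence vectors satisfy

$$\mathbf 1_{S_1}+\mathbf 1_{S_2}=\mathbf 1_{S_3}+\mathbf 1_{S_4}.\tag{8}$$

A *pattern assignment* chooses one pattern for each pair and block. The type 1 machine of the pair receives the chosen patterns, job $O$, and a fixed set of $6(K+1)$ jobs of $A_N$. The type 2 machine receives the pair's other jobs. The spare machine receives its own jobs.

Let $y^\circ$ be the average of all pattern assignments. The last column of Table 1 shows the weight that $y^\circ$ places on each paired machine. The spare machine has the same profile $W^{y^\circ}_k$ as the other type 1 machines, because $G_b$ and $F_b$ have the same $\tau$ on type 1. For any $y$, put $D_k=W_k^y-W_k^{y^\circ}$, with both profiles computed from the nominal data.

### 3.2 Optimality of the Pattern Assignments

The constants above make the marginal cost of each job at $y^\circ$ the same on all machines.

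**Lemma 3.1** *In the nominal instance, $z_k(y)-\frac12\int D_k^2$ is affine in $y$ for each $k$, and*

$$z(y)=z(y^\circ)+\frac12\sum_k\int D_k^2,\qquad y\in Y.\tag{9}$$

*Proof.* Expanding (3) around $y^\circ$ gives
$$z_k(y)=z_k(y^\circ)+\sum_jw_j\pi_{jk}(y_{jk}-y^\circ_{jk})+\frac12\int D_k^2,$$
where
$$\pi_{jk}=\sum_iw_iy^\circ_{ik}\min\{\tau_{ik},\tau_{jk}\}+\tfrac12w_j\tau_{jk}.$$
Since $\sum_k(y_{jk}-y^\circ_{jk})=0$, it suffices to show that $\pi_{jk}$ does not depend on $k$.

For class $O$, the values on the two types are $(6K+\frac{15}2)o_1$ and $(3K+\frac72)o_2$, which are equal.

Under $y^\circ$, block $b$ has processing time $P_\nu\theta^{-b}$ on type $\nu$, where $P_1=6h_1-6$ and $P_2=3h_2+2$. We have $P_1-P_2=1+3\xi$, so $o_1=K(P_1-P_2)$. Also, $\sum_{b'<b}\theta^{-b'}=K(\theta^{-b}-1)$. For $0\le b\le N$, the processing time that precedes $A_b$ on type $\nu$ is therefore $KP_\nu\theta^{-b}-KP_2$. The weight that follows block $b$ is $6K\theta^b$ on type 1 and $3K\theta^b$ on type 2.

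It follows that a job of block $b$ has $\pi_{jk}=\theta^{-b}\varphi_\nu-KP_2$ on type $\nu$, where $\varphi_\nu$ depends on its class:

$$\begin{aligned}
\varphi_1(A)&=KP_1+(6K+\tfrac{13}2)(h_1-2),&\varphi_2(A)&=KP_2+(3K+\tfrac72)(h_2-1),\\
\varphi_1(G)&=KP_1+3(h_1-2)+(6K+4)h_1,&\varphi_2(G)&=KP_2+(h_2-1)+(3K+3)h_2,\\
\varphi_1(F)&=KP_1+3(h_1-2)+(6K+\tfrac72)h_1,&\varphi_2(F)&=KP_2+(2h_2-1)+(3K+\tfrac32)(h_2+3).
\end{aligned}$$

The first row also applies to $A_N$, with $b=N$. For both types, direct subtraction gives $\varphi_\nu(F)-\varphi_\nu(A)=12K+7$ and $\varphi_\nu(G)-\varphi_\nu(F)=h_1/2$. Finally,
$$\varphi_1(G)-\varphi_2(G)=(6K+3)h_1-(6K+4)(18K+9)-(8K+5)=0.$$
Hence the two types agree in every class. □

In a pattern assignment, every block has its reference weight on every machine. Thus $D_k$ vanishes outside the intervals spanned by the blocks, and it vanishes everywhere on the spare machine. The contribution of one block to $\int D_k^2$, for $S_1,\dots,S_4$ respectively, is

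$$(2,2,0,0)\ \text{ on type 1},\qquad(1,1,3,3)\ \text{ on type 2}.\tag{10}$$

Each block contributes 3 in total, so all pattern assignments have the same cost.

Another assignment might do better by carrying a small imbalance through many blocks. Such an imbalance gains linearly inside the blocks and loses only quadratically between them. The next lemma shows that small imbalances must be paid for by large ones.

**Lemma 3.2** *Let $0<\theta<1$. Suppose that $x_{N-1}\in\mathbb Z$ and $x_{b-1}-\theta x_b\in\mathbb Z$ for $1\le b<N$. Then $\sum_{b=0}^{N-1}|x_b|\le4\sum_{b=0}^{N-1}x_b^2$.*

*Proof.* Let $\|x\|$ be the distance from $x$ to $\mathbb Z$, and put $x_{-1}=\theta x_0$. Then $\|x_{b-1}\|=\|\theta x_b\|$ for $0\le b<N$. If $|x_b|\le\frac12$, this equals $\|x_b\|-(1-\theta)|x_b|$. Otherwise, it is at most $\|x_b\|+(1-\theta)|x_b|$. Summing over $b$ and using $\|x_{N-1}\|=0\le\|x_{-1}\|$, we obtain

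$$\sum_{|x_b|\le1/2}|x_b|\le\sum_{|x_b|>1/2}|x_b|\le2\sum_bx_b^2.$$

The claim follows by adding the first two sums. □

**Proposition 3.1** *Every pattern assignment is optimal for $\mathcal I(K,N)$.*

*Proof.* Fix $y\in Y$. On the empty interval after block $b$, the function $D_k$ has a constant value, which we write as $e_{kb}\theta^b$. All job weights and reference weights in block $b$ are integer multiples of $\theta^b$, and those in $A_N$ are integer multiples of $\theta^N$. Lemma 3.2 therefore applies to $x_b=e_{kb}/\theta$. Since $\theta\ge3/4$, it gives $6\sum_b|e_{kb}|\le32\sum_be_{kb}^2$. By (7), these empty intervals contribute at least

$$6\sum_b|e_{kb}|\tag{11}$$

to $\int D_k^2$.

Call block $b$ of a pair *undisturbed* if the block $b$ jobs on its two machines are exactly those it owns. Consider such a block, and let $e$ and $e'$ be the values of $e_{kb}$ on the machines of types 1 and 2. Let $2+i$ be the number of $F_b$ jobs on type 1. Put $s=1$ if $g$ is on type 1, and $s=-1$ otherwise. The intervals spanned by the block contribute
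$$2(e+i+s)^2+(e'-i-s)^2+3(e'-i)^2$$
to the two integrals. At least one of $i$ and $i+s$ is nonzero, and $(u+x)^2\ge1-2|x|$ for every nonzero integer $u$ and real $x$. The contribution is thus at least $3-6|e|-6|e'|$.

Suppose that $\Delta$ jobs from the blocks are assigned away from their owners. They disturb at most $2\Delta$ blocks. Adding (11) cancels the negative terms above, so
$$\sum_k\int D_k^2\ge3\lfloor m/2\rfloor N-6\Delta.$$
By (9) and (10), the nominal cost of $y$ is at least the cost of a pattern assignment minus $3\Delta$.

Now take the WSPT schedule of $y$ in $\mathcal I(K,N)$ and restore the nominal processing times, keeping the sequences. No job finishes later. Each of the $\Delta$ jobs saves at least its weight times its nominal processing time, which is at least $h_1-2>3$. The actual cost of $y$ therefore exceeds its nominal cost by at least $3\Delta$. Pattern assignments have equal actual and nominal costs, and the result follows. □

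### 3.3 Counting the Cuts

**Lemma 3.3** *The instance $\mathcal I(K,N)$ has at most $15mN$ jobs, spread at most $18e^{2N/K}$, and $z^*\le10^4mK^2N$.*

*Proof.* A pair owns $8N+9K+10\le21N$ jobs, and the spare machine owns $6N+6K+7\le15N$. Since $h_2+3\le45K$, all values of $\tau$, including the doubled ones, lie in $[5K,\,90K\theta^{-2N}]$. The spread bound follows from $\theta^{-1}\le e^{1/K}$.

Consider one machine in a pattern assignment. Its jobs of block $b$ have total weight at most $6\theta^b$ and total processing time at most $270K\theta^{-b}$. They finish by $6K+270K(K+1)\theta^{-b}\le370K^2\theta^{-b}$. Its jobs of $A_N$ have total weight at most $8K\theta^N$ and finish by $730K^2\theta^{-N}$. The cost of the machine is at most $6K+2220K^2N+5840K^3\le10^4K^2N$. □

**Proposition 3.2** *For $\mathcal I(K,N)$, any family of at most $\frac m3e^{N/32}$ cuts valid on $Y^*$ leaves the value of* (**RMP**) *below $\big(1-(500K)^{-2}\big)z^*$.*

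*Proof.* Choose all patterns independently and uniformly. By Proposition 3.1, the resulting assignment lies in $Y^*\subseteq X$.

Consider a cut $\eta_k\ge\ell(y)$ for a paired machine, and condition on the patterns of all other pairs. Let $i_b\in\{1,2,3,4\}$ be the pattern chosen in block $b$ of this pair. By Lemma 3.1 and (10), the slack has the form
$$z_k(y)-\ell(y)=\sigma+\sum_{b=0}^{N-1}\sigma_b(i_b).$$
Normalize each $\sigma_b$ to have minimum zero. The cut is valid for every choice of patterns, so $\sigma\ge0$.

By (8), the affine terms cancel in $\sigma_b(1)+\sigma_b(2)-\sigma_b(3)-\sigma_b(4)$. By (10), this expression equals $2$ on type 1 and $-2$ on type 2. Hence each $\sigma_b$ takes a value of at least 1. The slack is therefore bounded below by a binomial variable with parameters $N$ and $1/4$. Hoeffding's inequality gives
$$\Pr\big[z_k(y)-\ell(y)<N/8\big]\le e^{-N/32}.$$

The expected number of cuts on paired machines with slack below $N/8$ is thus at most $m/3\le\lfloor m/2\rfloor$. For some pattern assignment $y$, at least $\lfloor m/2\rfloor$ of the $2\lfloor m/2\rfloor$ paired machines have no such cut. Set $\eta_k=z_k(y)-N/8$ on these machines and $\eta_k=z_k(y)$ on the others. This solution is feasible for (**RMP**). By Lemma 3.3, its value is at most
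$$z^*-\frac{mN}{24}\le\Big(1-\frac1{240000K^2}\Big)z^*<\big(1-(500K)^{-2}\big)z^*.\qquad\square$$

**Theorem 3.1** *There is an absolute constant $c>0$ with the following property. For all $m\ge2$, $n\ge45m$, $R\ge400$ and $0<\varepsilon\le10^{-7}$, there is an instance with $m$ machines, at most $n$ jobs and spread at most $R$ on which closing the gap to $\varepsilon$ requires more than*
$$\frac m3\,2^{\,c\min\{n/m,\ \varepsilon^{-1/2}\log R\}}$$
*cuts. This holds for arbitrary cuts valid on $Y^*$, even if $X=Y^*$.*

*Proof.* Take $\mathcal I(K,N)$ with
$$K=\Big\lfloor\min\Big\{\frac1{500\sqrt\varepsilon},\frac n{15m}\Big\}\Big\rfloor,\qquad N=\Big\lfloor\min\Big\{\frac{K\ln R}4,\frac n{15m}\Big\}\Big\rfloor.$$
Then $N\ge K\ge3$ and $\varepsilon\le(500K)^{-2}$. By Lemma 3.3, there are at most $n$ jobs and the spread is at most $18\sqrt R\le R$. Since $N=\Omega(\min\{n/m,\varepsilon^{-1/2}\log R\})$, Proposition 3.2 gives the result. □

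At least $m$ cuts are always needed to make (**RMP**) bounded. For fixed $m\ge2$ and the parameters of Theorem 3.1, the worst-case number of cuts is therefore $2^{\Theta(\min\{n,\ \varepsilon^{-1/2}\log R\})}$.

The difficulty also arises with small integer data, for which the transportation formulation has polynomial size.

**Corollary 3.1** *For infinitely many $n$, there are two-machine instances with $n$ jobs and integer weights and processing times of magnitude $O(n^2)$ with the following property. With $X=Y$, closing the gap to some $\varepsilon=\Theta(n^{-2})$ requires $2^{\Omega(n)}$ cuts valid on $Y$.*

*Proof.* Take $m=2$ and $N=K$, so that $n=17K+10$, and put $\gamma=(500K)^{-2}$. All weights are within a constant factor of each other, and so are all processing times. Scale the smallest weight and the smallest processing time to $6/\gamma$, and round all data up. Rounding multiplies each $z_k(y)$ by a factor between 1 and $(1+\gamma/6)^2\le1+\gamma/2$.

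Dividing the right hand sides of valid cuts by $1+\gamma/2$ thus gives valid cuts for the unrounded instance. By Proposition 3.2, at most $\frac23e^{K/32}$ cuts leave the master value below $(1+\gamma/2)(1-\gamma)\le1-\gamma/2$ times the rounded optimum. □

## 4. The Remaining Room for Improvement

### 4.1 Disaggregating the Machine Costs

Theorem 3.1 concerns one continuous variable per machine. In a *$d$-variable master*, each machine has its own $d$ continuous variables, together with linear inequalities and a linear objective in these variables and $y$. For each $y\in Y^*$, this linear program must be feasible, with value at most $z_k(y)$. The master minimizes the sum of the $m$ objectives over $y\in X$.

**Theorem 4.1** *There are absolute constants $c,C>0$ such that the following hold for integers $1\le d\le\log R$.*

*(a) For $0<\varepsilon<1$ and every instance of spread at most $R$, a Benders procedure with a $d$-variable master closes the gap to $\varepsilon$ using at most $Cd\log(mR)\,R^{C/(d\sqrt\varepsilon)}$ inequalities per machine.*

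*(b) For $m\ge2$, $R\ge400$ and $0<\varepsilon\le10^{-7}$, there is an instance of spread at most $R$ on which every $d$-variable master that closes the gap to $\varepsilon$ has at least $\frac13R^{c/(d\sqrt\varepsilon)}-1$ inequalities for some machine.*

*Proof.* (a) Divide the intervals $I_1,\dots,I_r$ from the proof of Theorem 2.1 into $d$ bands of at most $\lceil r/d\rceil$ intervals each. Let $q_{ke}(y)$ and $Q_{ke}(y)$ be the parts of $\frac12\int(L_k^y)^2$ and $Q(L_k^y)$ that belong to band $e$. The master minimizes
$$\sum_{k,e}\eta_{ke}+\frac12\sum_{j,k}w_jp_{jk}y_{jk},$$
and a cut bounds $\eta_{ke}$ by the integral in (4) restricted to band $e$. Lemma 2.1 holds pointwise, so it applies to each band.

Solve the master repeatedly. If its value at the optimal $y$ is below $(1-\varepsilon)z(y)$, add a cut for every $(k,e)$ with
$$q_{ke}(y)-\eta_{ke}>\frac\varepsilon7\Big(Q_{ke}(y)+\frac{z(y)}{md}\Big).$$
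By (6), the right hand sides sum to at most $\varepsilon z(y)$, so at least one cut is added.

For fixed $(k,e)$, group the cuts by the dyadic range of $Q_{ke}(y)+z^*/(md)$. There are $O(\log(mR))$ groups. As in Theorem 2.1, Lemma 2.2 applies to each group, now with $\delta^2=\varepsilon/14$ and at most $\lceil r/d\rceil\le6(\log R)/d$ intervals. This gives the bound.

(b) Take the instance of Theorem 3.1 with $n$ sufficiently large. Suppose that a master with at most $M$ inequalities per machine closes the gap. For $y\in Y^*$, each machine's linear program then has a finite value. Its dual has at most $M$ nonnegative variables and $d$ equations, and the dual feasible region does not depend on $y$. A dual vertex is determined by its support, which has size at most $d$, so there are at most $(M+1)^d$ vertices.

On $Y^*$, the value for each machine is therefore the maximum of at most $(M+1)^d$ affine functions. These define cuts that are valid on $Y^*$ and close the gap with $X=Y^*$. Theorem 3.1 gives $(M+1)^d\ge\frac13R^{c/\sqrt\varepsilon}$. □

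With $d=\lfloor\log R\rfloor$, the dependence on the spread drops from a power $R^{\Theta(1/\sqrt\varepsilon)}$ to a polylogarithmic factor multiplying $2^{O(1/\sqrt\varepsilon)}$. The cuts remain available in closed form.

### 4.2 Coarse Tolerances

We now return to one variable per machine, fix $\varepsilon$, and let the spread be arbitrary. The next example transfers the idea of Hijazi et al. (2014) to the cuts (4).

**Proposition 4.1** *For each fixed $\varepsilon<1/2$, there are instances with $n$ jobs and two identical machines on which closing the gap to $\varepsilon$ requires $2^{\Omega(n)}$ cuts of the form (4), even with the constraints (2).*

*Proof.* Choose $\delta>0$ with $\frac12+3\delta<1-\varepsilon$. Let $p_j=\Lambda^j$ and $w_j=\Lambda^{n-j}$ for a large integer $\Lambda$ depending only on $\delta$, and measure costs in units of $\Lambda^n$. Two jobs $i<j$ on one machine contribute $\Lambda^{i-j}$, so every assignment costs between $n$ and $(1+\delta)n$.

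Suppose that $y$ and $\bar y$ assign job $j$ differently. On the interval $[\Lambda^{n-2j-2},\Lambda^{n-2j})$, the difference $D$ of their profiles satisfies $|D|-1\ge\Lambda^j(1-\frac1{\Lambda-1})$. By Lemma 2.1, this interval contributes at least $\frac12-\delta$ to the slack at $y$ of either cut generated at $\bar y$.

Put job $n$ on machine 1 and job $n-1$ on machine 2, which ensures (2). Assign the other jobs uniformly and independently. Suppose that there are fewer than $e^{2\delta^2(n-2)}$ cuts. By Hoeffding's inequality, some outcome differs from every generating assignment in at least $(\frac12-\delta)(n-2)$ jobs. The master value is then at most
$$(1+\delta)n-2(\tfrac12-\delta)^2(n-2)\le(\tfrac12+3\delta)n+1,$$
which is below $(1-\varepsilon)z^*$ for large $n$. □

Stronger cuts do help in this range, and we can say exactly how much. Write $z_k(S)$ for the cost of a job set $S$ on machine $k$. The configuration LP is

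$$(\mathbf{CLP})\qquad\min\Big\{\sum_{k,S}z_k(S)\mu_{kS}:\ \sum_S\mu_{kS}=1\ \ \forall k,\quad\sum_k\sum_{S\ni j}\mu_{kS}=1\ \ \forall j,\quad\mu\ge0\Big\}.$$

Denote its value by $z_{\rm CLP}$, and let $\varepsilon_m$ be the supremum of $1-z_{\rm CLP}/z^*$ over all $m$-machine instances.

**Theorem 4.2** *Fix $m\ge2$ and $0\le\varepsilon<1$, and consider cuts valid on $Y$. If $\varepsilon\ge\varepsilon_m$, then every instance has $m$ cuts that close the gap to $\varepsilon$. If $\varepsilon<\varepsilon_m$, then there are instances with arbitrarily large $n$ that require $2^{\Omega(n)}$ cuts, with or without the constraints (2).*

*Proof.* The first statement is the known one (Chen et al., 2023, Theorem 3). An optimal dual solution of (**CLP**) gives valid cuts $\eta_k\ge\beta_k+\sum_j\alpha_jy_{jk}$, whose right hand sides sum to $z_{\rm CLP}$ at every $y\in Y$.

For the second, fix a base instance with machine costs $z_k^0$, optimum $z^0$, and $z_{\rm CLP}+2m\delta<(1-\varepsilon)z^0$ for some $\delta>0$. Let $\mu$ be optimal for its (**CLP**), and put $v_k=\sum_Sz_k^0(S)\mu_{kS}$ and $\bar y_{jk}=\sum_{S\ni j}\mu_{kS}$.

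Every affine $\ell$ with $\ell\le z^0_k$ on all base assignments satisfies $\ell(\bar y)\le v_k$. To see this, draw the job set $S$ of machine $k$ with probability $\mu_{kS}$, and send each $j\notin S$ to machine $l\ne k$ with probability $\bar y_{jl}/(1-\bar y_{jk})$. The resulting assignment has mean $\bar y$, and its expected cost on machine $k$ is $v_k$.

Take $N$ copies of the base jobs. In copy $b=1,\dots,N$, multiply the weights by $\Lambda^{N-b}$ and the processing times by $\Lambda^b$. Add one job of weight 1 with processing time 1 on machine 1. Make it so long on the other machines that (2) holds whenever it is assigned to machine 1. Measured in units of $\Lambda^N$, the new instance has $z^*\ge Nz^0$.

Keep the extra job on machine 1, and write $y^b$ for the assignment of copy $b$. The interaction between copies $b<b'$ costs $O(\Lambda^{b-b'})$, and processing the extra job first costs $O(1/\Lambda)$. For a large $\Lambda$ independent of $N$, it follows that
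$$z_k(y)\le\sum_bz_k^0(y^b)+\delta N.$$
A valid cut for machine $k$ can thus be written as $\ell(y)=\delta N+\sum_b\ell_b(y^b)$, where each $\ell_b$ is affine and at most $z_k^0$ on the base assignments. Indeed, the maxima of the differences $\ell_b-z^0_k$ have a nonpositive sum, and constants can be moved between the $\ell_b$.

Draw the $y^b$ independently from one fixed distribution with mean $\bar y$. Let $\omega$ be its smallest positive probability, and let $Z$ bound all base machine costs. The variables
$$U_b=\max\{\ell_b(y^b),\,-Z/\omega\}$$
lie in $[-Z/\omega,Z]$. If the truncation never takes effect, then $\mathbb EU_b=\ell_b(\bar y)\le v_k$. Otherwise, $\mathbb EU_b\le Z-\omega(Z/\omega)=0\le v_k$. Hoeffding's inequality now gives
$$\Pr\big[\ell(y)>N(v_k+2\delta)\big]\le e^{-c'N},$$
where $c'>0$ depends on neither $N$ nor the cut.

With fewer than $e^{c'N}$ cuts, some outcome avoids all these events. The master value is then at most $N(z_{\rm CLP}+2m\delta)<(1-\varepsilon)z^*$. Since $n=\Theta(N)$, the proof is complete. □

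An example of Kalaitzis et al. (2017) gives $\varepsilon_m\ge1/13$ for $m\ge4$. It has one job for each pair among four machines, and that job is very slow outside its pair. The jobs of the pairs $\{1,2\}$ and $\{3,4\}$ have $w=p=3$, and the others have $w=p=1$. Then $z^*=26$ and $z_{\rm CLP}\le24$. In the other direction, the rounding analysis of Tong and Xu (2026) shows $z^*\le1.3168\,z_{\rm CLP}$, so $\varepsilon_m<0.241$.

Thus, at a tolerance of 25%, $m$ suitable cuts always suffice, although exponentially many cuts of the form (4) may be needed. At any fixed tolerance below $1/13$, including the 0.1% used by Bülbül and Şen, every choice of cuts is exponential in the worst case on four machines.

## 5. Conclusions and Future Research

For a fixed number of machines, small tolerances and sufficiently large spread, the cuts of Bülbül and Şen are worst-case optimal up to the constant in the exponent. Their number is bounded in terms of the machines, the tolerance and the spread alone. This agrees with the reported insensitivity to the number of jobs, although our constants are far too large to predict running times. A better exponent requires a change to the master problem, and splitting the machine costs by ratio bands provides one.

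Our lower bounds do not cover tie-breaking rules that discard optimal assignments, or inequalities that couple several machines without being sums of single-machine cuts. The effect of such inequalities is a natural next question. It would also be useful to determine whether the factor $\log(2m)$ in Theorem 2.1 is necessary, and to test the banded master problem computationally.

## Appendix A. Proof of Lemma 2.1

*Proof.* Drop the index $k$ and write $L=L^{\bar y}$. Suppose first that the set $J$ of jobs on the machine is nonempty. Index it in WSPT order, with completion times $C_j$ and total processing time $H$, and let $l(t)$ be the job processed in period $t$.

By equations (10), (24), (27) and (28) of Bülbül and Şen (2017), the right hand side of the cut is $\sum_jp_ju_jy_j+\sum_{t=1}^Hv_t$, where

$$v_t=-\rho_{l(t)}(C_{l(t)}-t)-\sum_{i\in J,\,i>l(t)}w_i,\qquad c_{jt}=\rho_j\Big(t+\frac{p_j-1}2\Big),$$

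$$u_j=c_{jC_j}+\sum_{i\in J,\,i>j}w_i\quad(j\in J),\qquad u_j=\min_{1\le t\le H}(c_{jt}-v_t)\quad(j\notin J).$$

For each period $t'\le H$, the set $\{s:L(s)\ge t'\}$ has length $\rho_{l(t')}$. Hence $-v_t=\sum_{t<t'\le H}\rho_{l(t')}=\int(L-t)_+$, and
$$\sum_{t=1}^Hv_t=-\frac12\int L(L-1)=-\frac12\int\lambda(\lambda-1).$$

We claim that every job satisfies

$$u_j=\frac{w_j-\rho_j}2+\int_0^{\rho_j}\lambda.\tag{12}$$

For $j\in J$, this holds because $\lambda=L$ on $[0,\rho_j)$ and $\int_0^{\rho_j}L=\rho_jC_j+\sum_{i\in J,\,i>j}w_i$. For $j\notin J$, we have
$$c_{jt}-v_t=\frac{w_j-\rho_j}2+\int_0^{\rho_j}\max\{L,t\}+\int_{\rho_j}^\infty(L-t)_+.$$
This is at least the right hand side of (12) for every $t\ge1$. Equality holds at $t=\lambda(\rho_j)\in\{1,\dots,H\}$, which proves the claim.

Multiplying (12) by $p_jy_j$ and summing over $j$ gives
$$\sum_jp_ju_jy_j=\int\big(\lambda-\tfrac12\big)L^y+\frac12\sum_jw_jp_jy_j.$$
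This establishes (4).

Finally, whether or not $J$ is empty, the integrand in (4) falls short of $\frac12(L^y)^2$ by
$$\tfrac12(L^y-\lambda)(L^y-\lambda+1).$$
This equals $\frac12D(D+1)$ where $L\ge1$, and $\frac12D(D-1)$ where $L=0$. Since $D$ is integer valued, both lie between $\frac12|D|(|D|-1)\ge0$ and $D^2$. □
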